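# Near-tight bounds on the size of formulations of the single-plant Hydro Unit Commitment polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The Symmetric Weight Matrix Knapsack Problem (SMKP) was introduced by Heintzmann, Bendotti and Rottner as the core of the Hydro Unit Commitment problem (HUC). It describes a plant with $M$ operating points, scheduled over $N$ periods, whose reservoir receives no water. This paper studies the polytope obtained when a constant inflow is added.

Fix $M\ge3$ and let $N$ grow. For almost every plant, every inflow strictly between zero and the largest flow, and every initial volume, any exact linear formulation needs $N^{M-1-o(1)}$ inequalities, whatever its auxiliary variables. No complexity assumption is used, and dynamic programming gives a formulation of size $O(N^{M+1})$. For an arbitrary plant and the worst initial volume, both bounds hold with $M$ replaced by the dimension of the flows over the rationals. A uniform version covers rational data, for well-separated flows, all but finitely many inflows and the worst initial volume. The proofs rely on a structure called a switch, which uses the reservoir to tie many decisions to a single bit.

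Under the Strong Exponential Time Hypothesis, for fixed $M\ge4$, there is also no $O(N^{M-2-\varepsilon})$ algorithm. The same holds for minimizing the weighted number of tardy jobs with $M$ distinct processing times.

## 1 Introduction

A hydroelectric plant draws water from a reservoir during $N$ periods. In each period it runs at one of the operating points $0,1,\dots,M$. Point $j$ discharges the *flow* $W_j=w_1+\dots+w_j$, where the weights $w_j$ are positive and $W_0=0$. The vector $W$ is called the *plant*. The reservoir has initial volume $C\ge0$ and receives an inflow $a\ge0$ in each period. Running at point $j$ in period $i$ has value $v_{ij}$. In this paper, the (HUC) is to find a schedule of maximum value for which the volume never becomes negative. A schedule is encoded by binary variables $z_{ij}$, equal to 1 when period $i$ uses point $j$.

This is a basic case of the single-plant model of [9, 2], which also allows time-dependent inflows and two-sided volume bounds. For $a=0$ only the last volume constraint matters, and the problem is the (SMKP) of Heintzmann, Bendotti and Rottner [10]. These authors encode symmetric families of valid inequalities by *patterns*, generate patterns in a first phase, and separate them by matching in a second phase. They propose extending patterns to the (HUC). This raises the question of how compact an exact linear description of the (HUC) can be. The natural benchmark is dynamic programming over the reachable volumes, which has $O(N^{M+1})$ states.

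The main contribution is to show that no linear formulation is much smaller. This holds plant by plant, and not only for plants built by a reduction. In the following statements, $M$ and $\varepsilon>0$ are fixed, $W_M=1$, the inflow $a\in(0,1)$ is fixed, and $N$ is large.

- For $M\ge3$, almost every plant and **every** fixed initial volume, the least size of a linear formulation lies between $N^{M-1-\varepsilon}$ and $O(N^{M+1})$ (**Theorem 5**).
- For **every** fixed plant and the worst initial volume, it lies between $N^{\rho-1-\varepsilon}$ and $O(N^{\rho+1})$. Here $\rho$ is the dimension of the space spanned by the flows over $\mathbb Q$ (**Theorem 4**).
- Let $R_N$ be the number of possible total discharges. For the worst initial volume, the least size lies between $R_N/N^{1+\varepsilon}$ and $O(NR_N)$. This holds for all but finitely many inflows, uniformly over the plants satisfying a fixed separation condition, whether rational or not (**Theorem 3**).

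A similar contrast holds for running times. Without inflow, the problem can be solved in polynomial time with an exponent independent of $M$. With inflow, for $M\ge4$, the exponent is at least $M-2$ under the Strong Exponential Time Hypothesis (SETH) (**Theorem 1**). The same proof applies to minimizing the weighted number of tardy jobs on one machine, with $N$ jobs and $M$ distinct processing times. For that problem an algorithm with exponent $M+1$ is known [11], and Heeger and Hermelin [8] excluded time $N^{o(M/\log M)}$ under the Exponential Time Hypothesis (ETH). Under SETH, the exponent is now known up to an additive constant.

**Section 2** treats the complexity of the (HUC), defines its polytope and reviews related results. **Section 3** introduces switches and uses them to obtain knapsack polytopes as faces. **Section 4** proves the lower bounds on formulations. **Section 5** applies them to two-phase schemes, and **Section 6** concludes. Three technical proofs are given in **Appendix A**.

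## 2 The single-plant Hydro Unit Commitment problem

We first compare the complexity of the problem with and without inflow. We then define the polytope and give the upper bound.

### 2.1 Complexity

The following observation is in the spirit of the known algorithm for knapsacks with few distinct weights [5].

**Property 1** (No inflow). *For $a=0$ and rational data, the (HUC) can be solved in time $f(M)$ times a polynomial in the input size, whose degree does not depend on $M$.*

*Proof.* The only volume constraint is $\sum_jW_jy_j\le C$, where $y_j=\sum_iz_{ij}$. For a fixed integer vector $y$, the variables $z$ range over a transportation polytope, which is integral. Hence it suffices to impose integrality on $y_1,\dots,y_M$, and the mixed-integer algorithm of Lenstra [15] applies. $\square$

**Theorem 1** (Running time). *Fix $M\ge4$ and $\varepsilon>0$. Under SETH, neither of the following problems can be solved in time $O(N^{M-2-\varepsilon})$, even when all data are integers bounded by $N^{O(M)}$:*

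1. *the (HUC) with $N$ periods and $M$ positive flows;*
2. *minimizing the weighted number of tardy jobs on one machine, with $N$ jobs and at most $M$ distinct processing times.*

*Proof.* We use the following result [1]. Under SETH, for every $\varepsilon'>0$ there is $\delta>0$ such that Subset Sum with $m$ numbers and target $\tau$ cannot be solved in time $O(\tau^{1-\varepsilon'}2^{\delta m})$.

Let $c_1,\dots,c_m\le\tau$ be the numbers of an instance. Set $k=M-2$, $q=\lfloor\tau^{1/k}\rfloor+1$ and $H=\tau+1$. Create $m$ consecutive blocks of $L=2kq+2$ items, so that there are $N=mL$ items.

Item $s$ has a *size* $u_s$ and an *extra* $e_s$. The size is 1 for the first and last items of a block, and 2 otherwise. By its expansion in base $q$, the number $c_l$ is a sum of $kq$ terms from $\{0,1,q,\dots,q^{k-1}\}$. These terms are the extras in positions $3,5,\dots,L-1$ of block $l$. All other extras are 0. The numbers $p_s=Hu_s+e_s$ then take at most $k+2=M$ values.

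Call an item *last* if it ends its block. Let $\beta_s$ be the number of items among $1,\dots,s$ that are not last. A vector $b\in\{0,1\}^N$ is *feasible* if

$$\sum_{s'\le s}p_{s'}b_{s'}\le\tau+H\beta_s\qquad\forall s\le N.\tag{1}$$

Let $y_s=\beta_s-\sum_{s'\le s}u_{s'}b_{s'}$, with $y_0=0$. Then (1) reads $\sum_{s'\le s}e_{s'}b_{s'}\le\tau+Hy_s$. Since $\tau<H$, feasibility implies $y_s\ge0$ for all $s$. If $s$ is not last and $b_s=0$, then $y_s=y_{s-1}+1\ge1$. For feasible $b$, every term of

$$\Phi(b)=\sum_{s\text{ not last}}(y_s+b_s-1)+\sum_{s\text{ last}}y_s$$

is therefore a nonnegative integer.

We have $\Phi(b)=0$ exactly when $y_s=0$ for last items and $y_s=1-b_s$ for the others. Substitute these values in the recurrence for $y_s$. The first item of a block gives no condition, and every other item gives $b_s=1-b_{s-1}$. Thus $\Phi(b)=0$ exactly when each block is $(1,0,\dots,1,0)$ or $(0,1,\dots,0,1)$. In block $l$, these two choices collect extras $c_l$ and 0 respectively.

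Consider the objective

$$\sum_se_sb_s-(m\tau+1)\Phi(b).$$

It is negative if $\Phi(b)\ge1$. If $\Phi(b)=0$, it is a subset sum of the $c_l$, and $b$ is feasible exactly when this sum is at most $\tau$. So the maximum equals $\tau$ if and only if the Subset Sum instance has a solution. The objective is affine in $b$. Since $b_s$ occurs in $y_s,\dots,y_N$, its coefficient is a positive integer.

For problem 2, give job $s$ this coefficient as its weight, processing time $p_s$, and due date $\tau+H\beta_s$. The due dates are nondecreasing, so (1) describes the sets of jobs that can all be completed on time.

For problem 1, take the flows $H,\ 2H,\ 2H+1,\ 2H+q,\dots,2H+q^{k-1}$, with $a=H$ and $C=\tau$. In period $s$, represent $b_s$ by the flow $p_sb_s$ if $s$ is not last, and by the flow $H+Hb_s$ otherwise. A large bonus on these two operating points excludes the others. The volume constraints are then exactly (1).

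As $\tau<N^k$, all data are bounded by $N^{O(M)}$. As $N=O(m\tau^{1/k})$ and $k\ge2$, the construction takes time $\tau^{1/2}\,\mathrm{poly}(m,\log\tau)$. We may assume $\varepsilon<1$. An $O(N^{k-\varepsilon})$ algorithm would then solve Subset Sum in time $\tau^{1-\varepsilon/k}\,\mathrm{poly}(m)$, contradicting [1]. $\square$

**Remark 1.** The textbook reduction from 3-SAT with $n$ variables and $O(n)$ clauses gives $m=O(n)$ and $\tau=2^{O(n)}$. By the sparsification lemma [13], the same construction therefore excludes time $f(M)N^{o(M)}$ under ETH. This removes the logarithm from the bound of [8] for processing times.

### 2.2 The Hydro Unit Commitment polytope

From now on, flows are real numbers and volumes are scaled so that $W_M=1$. The constraints of the (HUC) are

$$\sum_{j=0}^Mz_{ij}=1\qquad\forall i\le N,\tag{2}$$

$$\sum_{i=1}^t\sum_{j=0}^MW_jz_{ij}\le C+at\qquad\forall t\le N.\tag{3}$$

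Its polytope is

$$P(N,W,a,C)=\operatorname{conv}\big\{z\in\{0,1\}^{N\times(M+1)}:z\text{ satisfies (2) and (3)}\big\}.$$

The incremental variables $x_{ij}=\sum_{j'\ge j}z_{ij'}$ of [10] give an affinely isomorphic polytope.

A *linear formulation* of a polytope $P$ is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto $P$. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in such a system. We use three standard facts, see [19].

- **(F1)** Taking a face or an affine image does not increase $\operatorname{xc}$.
- **(F2)** $\operatorname{xc}(P)\ge\dim P$.
- **(F3)** Consider a matrix listing the slacks of some valid inequalities at some points of $P$. It is a sum of at most $\operatorname{xc}(P)+1$ nonnegative matrices of rank one.

Likewise, $\operatorname{xc}_{\rm psd}(P)$ is the least order of a positive semidefinite cone having an affine section that projects onto $P$. It also satisfies (F1).

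### 2.3 Related knapsack polytopes

For $g\in\mathbb R^m$, with entries of any sign, and $\theta\in\mathbb R$, let

$$KP(g,\theta)=\operatorname{conv}\{\xi\in\{0,1\}^m:g\cdot\xi\le\theta\},\qquad EP(g,\theta)=\operatorname{conv}\{\xi\in\{0,1\}^m:g\cdot\xi=\theta\}.$$

If $g_0$ is the largest subset sum of $g$ not exceeding $\theta$, then $EP(g,g_0)$ is a face of $KP(g,\theta)$.

Pokutta and Van Vyve [17] found knapsack polytopes with $m$ items and extension complexity $2^{\Omega(\sqrt m)}$. This was recently improved to $2^{\Omega(m)}$ [6]. These instances use an unbounded number of carefully chosen weights, so they say nothing about a given plant over a growing horizon.

When the number of distinct weights is fixed, polyhedral work has aimed at efficient separation. Hojny and Roy [12] treat lifted cover inequalities for the binary knapsack, and [10] treats inequalities with 0-1 coefficients for the (SMKP). Both exploit the symmetry between items of equal weight. The nested constraints (3) break this symmetry when $a>0$.

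The hardness proof of [8] concerns nested constraints, but it chooses both the weights and all the capacities. In Sections 3 and 4, the weights are given and the capacities form an arithmetic progression of given step.

### 2.4 First polyhedral properties

For $c\in\mathbb Z^{M-1}$, write $c\cdot W=\sum_{j=1}^{M-1}c_jW_j$. The symbol $\equiv$ denotes congruence modulo 1. For a real number $x$, $\|x\|$ is the distance from $x$ to the nearest integer.

**Definition 1** (Discharges, residues and rank). Let $R_N$ be the number of distinct sums $W_{j_1}+\dots+W_{j_N}$ with $0\le j_i\le M$. Let $r_N$ be the number of residues modulo 1 of the numbers $c\cdot W$ with $c\in\{0,\dots,N\}^{M-1}$. The *rank* $\rho$ of the plant is the dimension of the $\mathbb Q$-vector space spanned by its flows.

**Property 2** (Dynamic programming formulation). $\operatorname{xc}(P(N,W,a,C))\le(M+1)NR_N$.

*Proof.* This is the usual construction [16]. Create a node $(t,S)$ for each $t\le N$ and each sum $S\le C+at$ of $t$ flows. Join $(t-1,S)$ to $(t,S+W_j)$ whenever both nodes exist. Since $W_0=0$, each layer has at most $R_N$ nodes.

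The feasible schedules are the paths from $(0,0)$ to the last layer. Their convex hull is a projection of the unit flow polytope, which has one inequality per arc. $\square$

**Property 3** (Counting).

1. *$R_N\le(N+1)r_N$.*
2. *$r_N\le\lceil(N+1)/(\nu+1)\rceil^{M-1}r_\nu$ for every integer $\nu\ge0$.*
3. *For a fixed plant, $R_N=\Theta(N^\rho)$.*

*Proof.* A total discharge lies in $[0,N]$, and this interval contains at most $N+1$ numbers with a given residue. This proves 1. For 2, cover $\{0,\dots,N\}^{M-1}$ by translates of $\{0,\dots,\nu\}^{M-1}$.

For 3, a choice of $\rho$ independent flows gives $\binom{N+\rho}{\rho}$ distinct sums. Conversely, the flows generate a free abelian group of rank $\rho$. In a basis of this group, a sum of $N$ flows has coordinates $O(N)$. $\square$

## 3 Switches

In the proof of Theorem 1, two alternating sequences of decisions were kept apart by the volume constraints. The flows were chosen for that purpose. In this section we obtain the same effect with given flows.

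### 3.1 Definitions

**Definition 2** (Spread plant). Let $\gamma>0$. A plant is *$\gamma$-spread* if it has two flows $\alpha,\beta\in\{W_1,\dots,W_{M-1}\}$ such that

$$\|\alpha\|,\ \|\beta\|,\ \|\alpha+\beta\|,\ \|\alpha-\beta\|\ \ge\ \gamma.$$

Equivalently, the four points $0,\alpha,\beta,\alpha+\beta$ of the circle $\mathbb R/\mathbb Z$ are pairwise at distance at least $\gamma$. In particular $\gamma\le1/4$. Throughout, we set $\eta=\gamma/2$.

**Property 4** (Sufficient conditions). *If $M\ge4$ and every weight $w_j$ is at least $2\gamma$, the plant is $\gamma$-spread. Every plant of rank at least 3 is $\gamma$-spread for some $\gamma>0$.*

*Proof.* In the first case, $W_1,W_2,W_3$ and their positive differences lie in $[2\gamma,1-2\gamma]$. The sums $W_1+W_2$ and $W_1+W_3$ lie in $[2\gamma,2-2\gamma]$ and differ by at least $2\gamma$. One of them is thus at distance at least $\gamma$ from every integer.

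In the second case, choose flows $\alpha,\beta$ such that $1,\alpha,\beta$ are linearly independent over $\mathbb Q$. $\square$

**Definition 3** (Switch). Let $L\ge2$ be even. Let $\delta_1,\dots,\delta_L$ be numbers, called *items*, each of the form $W_{j'}-W_j$ with $0\le j<j'\le M$. Define

$$\ell_{-1}=\ell_0=0,\qquad\ell_t=\ell_{t-2}+\delta_t.$$

The sequence is a *switch* if

$$\ell_t-\ell_{t-1}\ge\eta\qquad\text{for }1\le t\le L-1.$$

Its *gain* is $g=\ell_{L-1}-\ell_L$. Its *tracks* are $b^1=(1,0,\dots,1,0)$ and $b^0=(0,1,\dots,0,1)$.

The *load* of $b\in\{0,1\}^L$ after item $t$ is $\sum_{s\le t}\delta_sb_s$. The track that takes item $t$ has load $\ell_t$, and the other track has load $\ell_{t-1}$. The tracks thus overtake each other in turn. They end with loads $\ell_L$ for $b^0$ and $\ell_L+g$ for $b^1$.

**Example 1.** The plant $W=(0.2,\,0.41,\,1)$ is $0.2$-spread. The sequence

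$$\delta=(0.2,\ 0.59,\ 1,\ 1,\ 0.8,\ 1,\ 0.8,\ 0.2)$$

gives $(\ell_1,\dots,\ell_8)=(0.2,\ 0.59,\ 1.2,\ 1.59,\ 2,\ 2.59,\ 2.8,\ 2.79)$. It is a switch with gain $0.01=W_2-2W_1$.

### 3.2 Forcing the tracks

The next property shows that the two tracks form a face. The capacities only need to be known approximately.

**Property 5** (Tracks form a face). *For each even $L$ there is a linear function $\varphi$ on $\mathbb R^L$, with $\varphi(b^0)=\varphi(b^1)$, that has the following property. Consider a switch of length $L$ and gain $g$, and capacities with $\ell_t+|g|\le\kappa_t<\ell_t+\eta$ for all $t$. Let $F$ be the set of $b\in\{0,1\}^L$ whose load after each item $t$ is at most $\kappa_t$. Then both tracks are in $F$, and they are the only maximizers of $\varphi$ over $F$.*

*Proof.* We have $\ell_{t-1}\le\ell_t+|g|$ for all $t\le L$, so both tracks are in $F$.

Let $b\in F$ be different from both tracks. Compare it with the track having the same first coordinate, and let $t\ge2$ be the first position where they differ. Suppose $b_t=1$. Then the track takes item $t-1$, so the load of $b$ after item $t$ is

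$$\ell_{t-1}+\delta_t=\ell_t+(\ell_{t-1}-\ell_{t-2})\ge\ell_t+\eta>\kappa_t.$$

This is impossible. Hence $b_t=0$, and $b$ is lexicographically smaller than the track. It suffices to take $\varphi(b)=\lambda b_1+\sum_{t\ge2}2^{-t}b_t$, with $\lambda$ chosen so that $\varphi(b^0)=\varphi(b^1)$. $\square$

### 3.3 Switches with a prescribed gain

Every small integer combination of the flows is the gain of a short switch. The idea is to read a switch as a walk on the circle that avoids a neighborhood of 0.

**Property 6** (Existence of switches). *Let $W$ be $\gamma$-spread. Let $c\in\mathbb Z^{M-1}$, and let $g\equiv c\cdot W$ satisfy $|g|\le\eta$. There is a switch with gain $g$ and length at most $6\|c\|_1+6$.*

*Proof.* Call a point $x$ of the circle *safe* if $\|x\|\ge\eta$. Both $\alpha$ and $\alpha+g$ are safe.

*A safe walk.* Let $n=\|c\|_1$. There is a walk $y_0=\alpha,y_1,\dots,y_n=\alpha+g$ on the circle with steps $\pm W_j$, $1\le j<M$. It may visit unsafe points.

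Consider the offsets $0,\alpha,\alpha+\beta,\beta$. In this order they form a 4-cycle, whose edges are steps $\pm\alpha$ or $\pm\beta$. They are pairwise at distance at least $2\eta$. So, for any $y$, at most one offset $o$ makes $y+o$ unsafe. Any two of the offsets that make $y+o$ safe are joined by at most two edges, passing only through such offsets.

Suppose we are at a safe point $y_t+o$. Choose an offset $o'$ for which both $y_t+o'$ and $y_{t+1}+o'$ are safe. Move to $y_t+o'$ in at most two steps through safe points, and then step to $y_{t+1}+o'$. Start with offset 0, and return to offset 0 at the end. This gives a safe walk from $\alpha$ to $\alpha+g$ with at most $3n+2$ steps.

*From the walk to a switch.* Represent the points of this walk by numbers in $[\eta,1-\eta]$. The first is $\alpha$ and the last is $\alpha+g$. Each step has the form $x\to x\pm u$ with $u\in\{W_j,1-W_j\}$ and $1\le j<M$. Both 1 and $1-u$ are then differences of two flows.

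The gaps $d_t=\ell_t-\ell_{t-1}$ satisfy $d_1=\delta_1$ and $d_t=\delta_t-d_{t-1}$. Start with $\delta_1=\alpha$, and keep the gap equal to the current point $x$ as follows.

- For a step $x\to x+u$, append the items $1-u$ and $1$. The new gaps are $1-(x+u)$ and $x+u$.
- For a step $x\to x-u$, append the items $1$ and $1-u$. The new gaps are $1-x$ and $x-u$.

All these gaps are at least $\eta$. Finally, append the item $\alpha$. The last gap is $\alpha-(\alpha+g)=-g$, so the gain is $g$. The length is even and at most $2+2(3n+2)$. $\square$

### 3.4 Knapsack polytopes as faces

The capacities of Property 5 must now be produced by a constant inflow. For this we insert periods with a prescribed operating point.

**Definition 4** (Word, steerable inflow). A *word* of length $p$ is a sequence of operating points $j_1\le\dots\le j_p$. Its *balance* is $\sum_i(a-W_{j_i})$. The inflow $a$ is *$T$-steerable* for $W$ if every number in $[-4,0]$ is within $\eta/16$ of the balance of a word of length at most $T$.

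Along a word, the increments of the volume are nonincreasing. The smallest volume is therefore reached just before the word or at its end.

**Property 7** (Steerable inflows). *Let $0<a<1$.*

1. *If $a$ is not a fraction with denominator less than $16/\gamma$, there is $T=T(a,\gamma)$ such that $a$ is $T$-steerable for every plant.*
2. *If $W$ has an irrational flow, then $a$ is $T$-steerable for $W$, for some $T=T(W,a,\gamma)$.*

The proof is in **A.1**.

**Theorem 2** (Knapsack faces). *Let $W$ be $\gamma$-spread, let $a\in(0,1)$ be $T$-steerable for $W$, and let $C_0\ge0$. Let $g_l\equiv c_l\cdot W$ for $l=1,\dots,m$, with $c_l\in\mathbb Z^{M-1}$ and $\sum_l|g_l|\le\eta/8$. There are $V\in[2,3]$ and an integer*

$$N_0\le K\Big(C_0+\sum_l(1+\|c_l\|_1)\Big),\qquad K=K(a,T)\ge1,$$

*with the following property. Let $C\ge0$ satisfy $|C-C_0|\le\eta/16$. Take any word, with length $p$ and balance $B$, and any $N\ge N_0+p$. Then $KP(g,\,V+B+C-C_0)$ is affinely isomorphic to a face of $P(N,W,a,C)$.*

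*Proof.* By Property 6, take a switch of gain $g_l$ for each $l$. Concatenate these switches into one sequence of $n\le6\sum_l(1+\|c_l\|_1)$ items.

If item $s$ has position $t$ in its switch, define $\mu_s$ as $\ell_t$ plus the final loads of the tracks $b^0$ of all earlier switches. Set $\mu_{n+1}=\mu_n$. By Definition 3, $0<\mu_1\le1$ and $-\eta/8\le\mu_{s+1}-\mu_s\le1$.

*Restricting the operating points.* Each item $\delta_s=W_{j'}-W_j$ receives one *free* period. In this period only $j$ and $j'$ are allowed, and $b_s=1$ means that $j'$ is used. Every other period has a single allowed point. These restrictions set variables to 0, so they define a face.

Let $U$ denote the volume when the initial volume is $C_0$ and $b=0$. The actual volume is $U+C-C_0$ minus the current load.

First use point 0 or point $M$ repeatedly to bring $U$ into $[\mu_1+2,\mu_1+3]$. This is possible because each such period changes $U$ by less than 1. It takes at most $(C_0+4)/\min(a,1-a)$ periods, during which the actual volume stays nonnegative. Then, for $s=1,\dots,n$, append:

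1. the free period of item $s$, after which $U-\mu_s\in[1,4]$;
2. a word of length at most $T$ that brings $U$ within $\eta/16$ of $\mu_s+\eta/2$;
3. at most $\lceil3/a\rceil$ periods at point 0, which bring $U$ into $[\mu_{s+1}+2,\mu_{s+1}+3]$.

Let $N_0$ be the number of periods used so far. It satisfies the stated bound. Let $V\in[2,3]$ be the final value of $U-\mu_n$. Complete the horizon with the given word, followed by periods at point 0.

During steps 1 to 3 for item $s$, the load is the same at the end of every period, and $U$ is smallest at the end of step 2. So the volume constraints of the first $N_0$ periods are equivalent to

$$\sum_{s'\le s}\delta_{s'}b_{s'}\le\kappa_s\quad\forall s\le n,\qquad\text{for some }\kappa_s\in[\mu_s+\eta/4,\ \mu_s+3\eta/4].\tag{4}$$

*Forcing the switches.* Let $\mathcal X_0$ be the set of feasible schedules that respect the restrictions. Let $\mathcal X_l$ consist of those in which switches $1,\dots,l$ follow tracks $b^{\xi_1},\dots,b^{\xi_l}$.

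For a schedule of $\mathcal X_{l-1}$, the load entering switch $l$ differs from that of the tracks $b^0$ by $e=\sum_{l'<l}g_{l'}\xi_{l'}$. We have $|e|+|g_l|\le\eta/8$. By (4), the capacity left for the first $t$ items of switch $l$ lies in

$$[\ell_t+\eta/4-|e|,\ \ell_t+3\eta/4+|e|]\ \subseteq\ [\ell_t+|g_l|,\ \ell_t+\eta).$$

Property 5 applies, with a function $\varphi$ that does not depend on $e$. It gives an inequality that is valid on $\mathcal X_{l-1}$ and tight exactly on $\mathcal X_l$. By induction, $\operatorname{conv}\mathcal X_m$ is a face of $P(N,W,a,C)$. Property 5 also shows that every choice of tracks $\xi\in\{0,1\}^m$ satisfies (4).

*The last periods.* For such a choice, the volume after period $N_0$ is $V+C-C_0-g\cdot\xi$, which is positive. The remaining volume constraints therefore hold exactly when the volume at the end of the given word is nonnegative, that is, when

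$$g\cdot\xi\le V+B+C-C_0.$$

Finally, on $\mathcal X_m$ each $\xi_l$ is a coordinate of $z$, and $z$ is an affine function of $\xi$. $\square$

## 4 Lower bounds on the size of formulations

It remains to find a knapsack polytope of large extension complexity whose coefficients are gains of short switches. The construction must use almost all the information carried by the $r_N$ residues, since any constant fraction that is lost would multiply the final exponent.

### 4.1 A face of large extension complexity

**Definition 5** (Marginal polytope). Let $k\ge3$, $n\ge2$ and $[n]=\{1,\dots,n\}$. For each $i\le k$ there is a *block* of variables $\xi_i(s)$, $s\in[n]$. For each pair $i<i'\le k$ there is a block of variables $\xi_{ii'}(s,s')$, $s,s'\in[n]$. For $\sigma\in[n]^k$, let $\xi^\sigma$ be the 0-1 vector whose ones are the variables $\xi_i(\sigma_i)$ and $\xi_{ii'}(\sigma_i,\sigma_{i'})$. Set

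$$MP_{k,n}=\operatorname{conv}\{\xi^\sigma:\sigma\in[n]^k\}.$$

There are $D=k(k+1)/2$ blocks and $m\le k^2n^2$ variables.

**Lemma 1.** *For fixed odd $k\ge3$,*

$$\operatorname{xc}(MP_{k,n})=\Omega\big((n/\log n)^k\big),\qquad\operatorname{xc}_{\rm psd}(MP_{k,n})=\Omega\big((n/\log n)^{(k-1)/4}\big).$$

The first bound is an instance of the junta method of Chan, Lee, Raghavendra and Steurer [4] and of Lee, Raghavendra and Steurer [14, Section 7]. Because the exact exponent matters here, a direct proof is given in **A.2**. The second bound is derived there from [14, 7].

Call real numbers $h_1,\dots,h_k$ *$H$-independent* if no nontrivial integer combination of them, with coefficients in $[-H,H]$, is zero. The next property checks all copies of $\sigma_i$ with a single equation. It is a polyhedral counterpart of the use of average-free sets in [1].

**Property 8** (Marginal polytopes as faces). *Let $H=2^Dkn$ and $K_1=2^{D+1}k^5$. Let $h_1,\dots,h_k$ be $H$-independent. There are integers $u_{li}$ with $\sum_{l,i}|u_{li}|\le K_1n^5$ such that, for $g_l=\sum_iu_{li}h_i$ and some subset sum $g_0$ of $g$, the polytope $MP_{k,n}$ is a face of $EP(g,g_0)$.*

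*Proof.* Number the blocks from 0 to $D-1$. Let $\Lambda_0$ be the linear form that gives coefficient $2^t$ to every variable of block $t$. For $1\le i\le k$, let

$$\Lambda_i(\xi)=\sum_{i'>i}\sum_{s,s'}s\,\xi_{ii'}(s,s')+\sum_{i'<i}\sum_{s,s'}s\,\xi_{i'i}(s',s)-(k-1)\sum_ss\,\xi_i(s).$$

For each variable, the absolute values of its coefficients in $\Lambda_1,\dots,\Lambda_k$ sum to at most $kn$.

Assume that $|h_1|$ is the largest of the $|h_i|$, and set $h_0=2k^3n^3h_1$. Define $g$ and $g_0$ by

$$g\cdot\xi=\sum_{i=0}^kh_i\Lambda_i(\xi),\qquad g_0=(2^D-1)h_0.$$

Then $\sum_{l,i}|u_{li}|\le k^2n^2(2^Dk^3n^3+kn)\le K_1n^5$. Every $\xi^\sigma$ satisfies $g\cdot\xi^\sigma=g_0$.

Conversely, let $\xi$ be a 0-1 vector with $g\cdot\xi=g_0$. Since

$$\Big|\sum_{i\ge1}h_i\Lambda_i(\xi)\Big|\le k^3n^3|h_1|<|h_0|,$$

we get $\Lambda_0(\xi)=2^D-1$. So $\xi$ has fewer than $2^D$ ones, and $|\Lambda_i(\xi)|\le H$ for $i\ge1$. Independence now gives $\Lambda_i(\xi)=0$ for all $i\ge1$.

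A sum of powers of two equal to $2^D-1$ has at least $D$ terms, with equality only for the binary expansion. Hence $\sum_l\xi_l\ge D$ is valid for $EP(g,g_0)$. The vertices of the corresponding face have exactly one 1 in each block.

At such a vertex, block $i$ selects a value $\sigma_i$. The $k-1$ pair blocks containing $i$ select values $t_1,\dots,t_{k-1}$ for the index $i$. Since $\Lambda_i(\xi)=0$, their mean is $\sigma_i$. Thus

$$t_1^2+\dots+t_{k-1}^2\ge(k-1)\sigma_i^2,$$

with equality only if they all equal $\sigma_i$. This inequality is linear in $\xi$: it is obtained by replacing the coefficient $s$ by $s^2$ in $\Lambda_i$. Making it tight for every $i$ leaves exactly the points $\xi^\sigma$. $\square$

**Property 9** (Hard gains). *Fix $M$, $\gamma$ and $\varepsilon\in(0,1)$. For every sufficiently large integer $X$ and every plant with $r_X\ge X^\varepsilon$, there are numbers $g_l\equiv c_l\cdot W$ and a subset sum $g_0$ of $g$ such that*

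$$\sum_l|g_l|\le\eta/8,\qquad\sum_l(1+\|c_l\|_1)\le X,$$

$$\operatorname{xc}(EP(g,g_0))\ge r_XX^{-\varepsilon},\qquad\operatorname{xc}_{\rm psd}(EP(g,g_0))\ge r_X^{1/4}X^{-\varepsilon}.$$

*The threshold on $X$ does not depend on the plant.*

*Proof.* Fix an odd $k\ge12M^2/\varepsilon$. All constants below depend only on $k$, $M$ and $\gamma$. For an integer $n\ge2$ to be chosen, set

$$H=2^Dkn,\qquad J=\lceil8K_1n^5/\eta\rceil,\qquad\nu=\lfloor X/(2MK_1n^5)\rfloor.$$

*Choice of $n$.* We have $(X+1)/(\nu+1)\le4MK_1n^5$. By Property 3, $r_\nu\ge r_X/(4MK_1n^5)^{M-1}$. There is thus a constant $K_2\ge1$ such that $r_X\ge K_2n^{k+5M}$ implies

$$r_\nu\ge J(2H+1)^k.\tag{5}$$

Take $n=\lfloor(r_X/K_2)^{1/(k+5M)}\rfloor$. Since $r_X\ge X^\varepsilon$, this number tends to infinity with $X$, uniformly in the plant. Since $r_X\le(X+1)^{M-1}\le X^M$ for large $X$, we also have $n\le X^{M/k}$.

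*Small independent numbers.* Divide $[0,1)$ into $J$ equal intervals. By (5), one of them contains at least $(2H+1)^k$ of the residues counted by $r_\nu$. Subtract one of these residues from all of them. This gives a set $\Gamma$ of at least $(2H+1)^k$ real numbers. Each $h\in\Gamma$ satisfies $|h|\le1/J$ and $h\equiv c\cdot W$ for some $c$ with $\|c\|_\infty\le\nu$.

Choose $h_1,\dots,h_k$ in $\Gamma$ one after the other. When $h_i$ is chosen, the relations involving it with coefficients in $[-H,H]$ exclude at most $H(2H+1)^{i-1}<|\Gamma|$ values. So the $h_i$ can be chosen $H$-independent.

*The bounds.* Apply Property 8. We obtain $\sum_l|g_l|\le K_1n^5/J\le\eta/8$ and $\sum_l\|c_l\|_1\le K_1n^5M\nu\le X/2$. Moreover $m\le k^2n^2\le X/2$ for large $X$.

By the choice of $n$, we have $(2n)^{k+5M}\ge r_X/K_2$. Therefore

$$n^{k-1}=\Omega\big(r_X\,n^{-5M-1}\big)=\Omega\big(r_XX^{-6M^2/k}\big)=\Omega\big(r_XX^{-\varepsilon/2}\big).$$

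Lemma 1 and (F1) give both lower bounds, since constants and powers of $\log n$ are eventually smaller than $X^{\varepsilon/2}$. $\square$

### 4.2 Uniform bounds for spread plants

In the next theorem the plant may depend on $N$. In particular, it may have rational flows of any precision.

**Theorem 3** (Spread plants). *Fix $M$, $\gamma>0$ and $\varepsilon\in(0,1)$. Fix an inflow $a\in(0,1)$ that is not a fraction with denominator less than $16/\gamma$. There is $N_1$ such that, for every $N\ge N_1$ and every $\gamma$-spread plant $W$ with $M$ positive flows,*

$$\frac{R_N}{N^{1+\varepsilon}}\ \le\ \max_{C\in[0,2]}\operatorname{xc}(P(N,W,a,C))\ \le\ (M+1)NR_N.$$

*Proof.* The upper bound is Property 2.

By Property 7, $a$ is $T$-steerable with $T$ independent of $W$. Let $K$ be the constant of Theorem 2, and set $X=\lfloor(N-T)/K\rfloor-1$. Then $X=\Theta(N)$. By Property 3, $r_X=\Omega(R_N/N)$, uniformly in $W$.

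If $r_X<X^{\varepsilon/2}$, the claimed lower bound is at most 1 for large $N$. It then follows from (F2) with $C=1$.

Otherwise, take $g$ and $g_0$ from Property 9, applied with $\varepsilon/2$. Apply Theorem 2 with $C_0=1$. Then $N_0+T\le K(1+X)+T\le N$.

Since $g_0-V\in[-4,0]$, some word of length at most $T$ has a balance $B$ within $\eta/16$ of $g_0-V$. Set $C=1+g_0-V-B$. By Theorem 2, $KP(g,g_0)$ is isomorphic to a face of $P(N,W,a,C)$, and hence so is $EP(g,g_0)$. By (F1), for large $N$,

$$\operatorname{xc}(P(N,W,a,C))\ge r_XX^{-\varepsilon/2}\ge R_N/N^{1+\varepsilon}.\qquad\square$$

**Remark 2.** The initial volume cannot be arbitrary in Theorem 3. Let $q$ be an integer, let $a$ be a multiple of $1/q$, and let each flow be within $1/(4qN)$ of a multiple of $1/q$. For $C=1/(2q)$, rounding the flows does not change the feasible schedules. The polytope then has a formulation of size $O(qN^2)$, although $R_N$ can be of order $N^M$.

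### 4.3 Bounds for any plant

**Theorem 4** (Any plant). *Fix a plant $W$ of rank $\rho$, an inflow $a\in(0,1)$ and $\varepsilon>0$. For all sufficiently large $N$,*

$$N^{\rho-1-\varepsilon}\ \le\ \max_{C\in[0,2]}\operatorname{xc}(P(N,W,a,C))\ =\ O(N^{\rho+1}).$$

*Proof.* The upper bound follows from Properties 2 and 3.

For $C=1$, every schedule with a single nonzero operating point is feasible. The polytope then has dimension $NM$, and (F2) settles the case $\rho\le2$.

If $\rho\ge3$, the plant is $\gamma$-spread for some $\gamma$ by Property 4. It has an irrational flow, so $a$ is $T$-steerable for some $T$ by Property 7. The proof of Theorem 3 uses its assumption on $a$ only to obtain steerability. It therefore applies, and $R_N=\Theta(N^\rho)$ gives the result. $\square$

### 4.4 Bounds for any initial volume

For almost every plant, the last tuned parameter can also be removed. The idea is to adjust the final volume with a long word, leaving $C$ unchanged. In this section $d=M-1$.

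**Definition 6** (Diophantine plant). A plant is *Diophantine* if for every $\omega>0$ there is $A_\omega\in(0,1]$ such that

$$\|c\cdot W\|\ge A_\omega\|c\|_\infty^{-d-\omega}\qquad\forall c\in\mathbb Z^d\setminus\{0\}.$$

Lebesgue-almost every $(W_1,\dots,W_{M-1})$ gives a Diophantine plant. Indeed, for $c\ne0$, the subset of $[0,1]^d$ where $\|c\cdot W\|<t$ has measure at most $2t$. The series $\sum_{c\ne0}\|c\|_\infty^{-d-\omega}$ converges, so the Borel–Cantelli lemma applies.

By a theorem of Schmidt [18], every plant of rank $M$ with algebraic flows is also Diophantine. An example is $W_j=2^{(j-M)/M}$ for $1\le j\le M$.

**Lemma 2.** *Let $W$ be Diophantine with $M\ge3$, and let $a,\omega\in(0,1)$. For large $X$, every open subinterval of $[-5,1]$ of length $A_\omega X^{-d-\omega}$ contains the balance of a word of length $O(X^{1+5\omega})$.*

The proof is in **A.3**.

**Theorem 5** (Almost every plant). *Fix a Diophantine plant with $M\ge3$, an inflow $a\in(0,1)$, an initial volume $C\ge0$ and $\varepsilon>0$. For all sufficiently large $N$,*

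$$N^{M-1-\varepsilon}\ \le\ \operatorname{xc}(P(N,W,a,C))\ =\ O(N^{M+1}).$$

*Moreover, $\operatorname{xc}_{\rm psd}(P(N,W,a,C))\ge N^{(M-1)/4-\varepsilon}$.*

*Proof.* A Diophantine plant has rank $M$, which gives the upper bound. It also follows that $r_X=(X+1)^d$. By Properties 4 and 7, the plant is spread and $a$ is steerable.

Fix a small $\omega\in(0,1/5)$ and set $X=\lfloor N^{1-5\omega}\rfloor$. Take $g$ and $g_0$ from Property 9, applied with $\omega$ in place of $\varepsilon$. Apply Theorem 2 with $C_0=C$, so that $N_0=O(X)$.

The difference of two subset sums of $g$ has absolute value at most $\eta/8$. It is congruent to $c\cdot W$ for some $c$ with $\|c\|_\infty\le X$. If $c=0$, the difference is an integer and hence is zero. Distinct subset sums therefore differ by at least $\zeta=A_\omega X^{-d-\omega}$.

By Lemma 2, there is a word of length $p=O(X^{1+5\omega})$ whose balance $B$ satisfies

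$$g_0<V+B<g_0+\zeta.$$

So $g_0$ is the largest subset sum not exceeding $V+B$, and $EP(g,g_0)$ is a face of $KP(g,V+B)$.

Since $(1-5\omega)(1+5\omega)<1$, we have $N_0+p\le N$ for large $N$. Theorem 2 and (F1) give

$$\operatorname{xc}(P(N,W,a,C))\ge X^{d-\omega},\qquad\operatorname{xc}_{\rm psd}(P(N,W,a,C))\ge X^{d/4-\omega}.$$

Both claims follow when $\omega$ is small enough. $\square$

## 5 Consequence for two-phase schemes

A pattern of [10] can stand for exponentially many inequalities. A large number of facets would therefore not exclude an exact description by a short list of patterns. The bound on formulations does exclude it, even if arbitrary coefficients are allowed.

**Definition 7** (Generalized pattern). A *generalized pattern* consists of an inequality $\sum_{i,j}\pi_{ij}z_{ij}\le\pi_0$ with real coefficients, and a set $I$ of periods. Its *inequalities* are obtained by permuting the rows of $\pi$ indexed by $I$ in all possible ways.

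The patterns of [10] correspond to $I=\{1,\dots,N\}$. Those of the (SMKP) formed by the first $t$ periods correspond to $I=\{1,\dots,t\}$. A single inequality corresponds to $I=\emptyset$.

**Theorem 6** (Number of patterns). *Under the assumptions of Theorem 5 and for large $N$, at least $N^{M-3-\varepsilon}$ generalized patterns are needed to describe $P(N,W,a,C)$ together with equations (2).*

*Proof.* Maximizing the left-hand side of a pattern over all permutations is an assignment problem, as in [10]. By duality, $z$ satisfies all inequalities of the pattern if and only if there are $y,y'\in\mathbb R^I$ such that

$$y_i+y'_{i'}\ge\sum_j\pi_{i'j}z_{ij}\quad\forall i,i'\in I,\qquad\sum_{i\in I}(y_i+y'_i)+\sum_{i\notin I}\sum_j\pi_{ij}z_{ij}\le\pi_0.$$

A description by $q$ patterns thus gives a linear formulation with at most $q(N^2+1)$ inequalities. It remains to apply Theorem 5 with $\varepsilon/2$. $\square$

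## 6 Conclusion

For every fixed plant, every constant inflow strictly between zero and the largest flow, and the worst initial volume, dynamic programming is asymptotically within a factor $N^{2+\varepsilon}$ of the smallest linear formulation of the (HUC). For almost every plant with $M\ge3$, this holds for every initial volume. The hard faces come from the interaction of successive volume constraints, which a single (SMKP) does not contain.

The results are asymptotic, and the proofs require very long horizons. They concern exact descriptions, so they do not conflict with the practical efficiency of pattern cuts reported in [10].

The exact exponent, between $M-1$ and $M+1$ for almost every plant, remains open. It would also be interesting to know how the exponents of several plants combine in a valley.

## A Proofs and lemmas

### A.1 Proof of Property 7

The following lemma reduces the choice of a balance to the choice of its residue.

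**Lemma 3.** *Let $0<a<1$. Let $p,n_1,\dots,n_{M-1}$ be nonnegative integers with $p\min(a,1-a)\ge\sum_jn_j+5$. Every $B\in[-5,1]$ with $B\equiv pa-\sum_jn_jW_j$ is the balance of a word of length $p$.*

*Proof.* All sums are over $1\le j<M$. The number $n_M=pa-\sum_jn_jW_j-B$ is an integer. It satisfies

$$n_M\ge pa-\sum_jn_j-1\ge0,\qquad n_M\le pa+5\le p-\sum_jn_j.$$

Take $n_j$ periods at point $j$ for $1\le j\le M$, and the remaining periods at point 0. $\square$

*Proof of Property 7.* In case 1, take all $n_j=0$, and let $p$ range over the integers at least $5/\min(a,1-a)$. If $a$ is irrational, the residues of $pa$ are dense in the circle. If $a$ has reduced denominator $q\ge16/\gamma$, they include all multiples of $1/q$, and $1/(2q)\le\eta/16$. In both cases, finitely many values of $p$ give residues within $\eta/16$ of every point. Lemma 3 concludes.

In case 2, let $W_j$ be irrational. Choose $Z$ such that the residues of $n_jW_j$, for $0\le n_j\le Z$, come within $\eta/16$ of every point. Fix $p\ge(Z+5)/\min(a,1-a)$, and apply Lemma 3 with the other counts equal to 0. $\square$

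### A.2 Proof of Lemma 1

*Linear formulations.* For $x\in\{0,1\}^{k\times n}$ and $\sigma\in[n]^k$, write $x_\sigma=(x_{1\sigma_1},\dots,x_{k\sigma_k})$. Let

$$F(\sigma,x)=\Big(\sum_ix_{i\sigma_i}-1\Big)^2=1-\sum_ix_{i\sigma_i}+2\sum_{i<i'}x_{i\sigma_i}x_{i'\sigma_{i'}}.$$

For fixed $x$, this is an affine function of $\xi^\sigma$, with values in $[0,k^2]$. By (F3),

$$F(\sigma,x)=\sum_{l=1}^r\lambda_l(\sigma)q_l(x),$$

where all factors are nonnegative and $r\le\operatorname{xc}(MP_{k,n})+1$. We may assume $r\le n^k$, since otherwise there is nothing to prove.

All expectations below are uniform. Discard zero terms and scale so that $\mathbb E_xq_l(x)=1$. Then $q_l$ is the density of a distribution $\Pr_l$ on $x$. Let $\bar\lambda_l=\mathbb E_\sigma\lambda_l(\sigma)$. Averaging $F$ over $x$, and over $\sigma$, gives

$$\sum_l\lambda_l(\sigma)\le k^2,\qquad\bar\lambda_lq_l(x)\le k^2.\tag{6}$$

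Let $e_1,\dots,e_k$ be the unit vectors, and set

$$\Delta_l(\sigma)=\Pr\nolimits_l[x_\sigma=0]-\sum_i\Pr\nolimits_l[x_\sigma=e_i]\le1.$$

The function $F$ equals 1 when $x_\sigma=0$, and equals 0 when $x_\sigma=e_i$. Hence

$$\sum_l\mathbb E_\sigma[\lambda_l(\sigma)\Delta_l(\sigma)]=2^{-k}.\tag{7}$$

Set $\theta=2^{-k}/(4k^2)$. Call $\sigma$ *bad* for $l$ if $\Delta_l(\sigma)>\theta$. Call $l$ *heavy* if $\bar\lambda_l>2^{-k}/(4n^k)$.

By (6), the pairs $(l,\sigma)$ that are not bad contribute at most $2^{-k}/4$ to (7). Since $r\le n^k$, the bad pairs whose index is not heavy also contribute at most $2^{-k}/4$. So the bad pairs with a heavy index contribute at least $2^{-k}/2$.

Fix a heavy $l$. We show that few $\sigma$ are bad for it. By (6), $q_l\le Q$ with $Q=4k^22^kn^k$. Under $\Pr_l$, the entropy $\mathsf H(x)$, in bits, is thus at least $kn-\log_2Q$. For a set $I$ of coordinates, let $\operatorname{def}(I)=|I|-\mathsf H(x_I)$. Subadditivity of entropy gives

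$$\operatorname{def}(I)\le\log_2Q.$$

Let $\sigma$ be bad, and fix $i\le k$. Then $\Pr_l[x_\sigma=0]-\Pr_l[x_\sigma=e_i]>\theta$. Let $p>0$ be the probability that the other $k-1$ bits of $x_\sigma$ are all 0. Given this event, $x_{i\sigma_i}=0$ with probability at least $1/2+\theta/(2p)$. The binary entropy at $1/2+u$ is at most $1-2u^2$. Therefore

$$\mathsf H\big(x_{i\sigma_i}\mid\text{the other bits of }x_\sigma\big)\le1-\frac{\theta^2}{2p}\le1-\frac{\theta^2}{2}.\tag{8}$$

Let $I_\sigma=\{(i,\sigma_i):i\le k\}$, and suppose $I_\sigma\not\subseteq I$. Add the missing coordinates to $I$ one at a time. By the chain rule, no addition decreases $\operatorname{def}$. The last added bit is conditioned on all the other bits of $x_\sigma$. Since further conditioning cannot increase entropy, (8) shows that this last addition increases $\operatorname{def}$ by at least $\theta^2/2$.

Start from $I=\emptyset$ and repeat this operation while some bad $\sigma$ has $I_\sigma\not\subseteq I$. It stops after at most $2\theta^{-2}\log_2Q=O(\log n)$ rounds. Each round adds at most one coordinate in each of the $k$ rows. So only $O((\log n)^k)$ vectors $\sigma$ are bad for $l$.

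By (6), the bad pairs of one heavy index contribute $O((\log n)^k/n^k)$ to (7). Their total contribution is at least $2^{-k}/2$, and hence $r=\Omega((n/\log n)^k)$.

*Semidefinite formulations.* Let $f(y)=(k/2-\sum_iy_i)^2-1/4$. As $k$ is odd, $f$ is nonnegative on $\{0,1\}^k$. Its sum-of-squares degree is at least $k+1$ [7], see also [14, Theorem 1.12].

Theorem 1.8 of [14] states the following. If a nonnegative function $f$ on $\{0,1\}^k$ has sum-of-squares degree $s+2$, then the matrix $(f(x_S))$, indexed by the $k$-subsets $S$ of $[n]$ and by $x\in\{0,1\}^n$, has positive semidefinite rank $\Omega((n/\log n)^{s/4})$.

Since $f$ is quadratic, $f(x_{\sigma_1},\dots,x_{\sigma_k})$ is, for each fixed $x$, a nonnegative affine function of $\xi^\sigma$. The matrix above is thus a submatrix of a slack matrix of $MP_{k,n}$. Its positive semidefinite rank is a lower bound on $\operatorname{xc}_{\rm psd}(MP_{k,n})$ [14, Proposition 1.10]. $\square$

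### A.3 Proof of Lemma 2

This is a classical transference argument, see [3, Chapter V]. Let $Y=X^{1+2\omega}$. The lattice

$$\mathcal L=\big\{\big(c/Y,\ Y^d(c\cdot W-m)\big):c\in\mathbb Z^d,\ m\in\mathbb Z\big\}\subset\mathbb R^{d+1}$$

has determinant 1. Let $\lambda_1\le\dots\le\lambda_{d+1}$ be its successive minima for the maximum norm.

A nonzero lattice vector with $c=0$ or $\|c\|_\infty\ge Y$ has norm at least 1. Any other nonzero lattice vector has norm at least $A_{\omega/d}Y^{-\omega/d}$, by Definition 6. Thus $\lambda_1\ge A_{\omega/d}Y^{-\omega/d}$.

Minkowski's second theorem gives $\lambda_1\cdots\lambda_{d+1}\le1$, so $\lambda_{d+1}\le\lambda_1^{-d}=O(Y^\omega)$. Take $d+1$ independent lattice vectors of norm at most $\lambda_{d+1}$, and round coordinates with respect to them. This shows that every point of $\mathbb R^{d+1}$ is within $K_3Y^\omega$ of $\mathcal L$, for a constant $K_3$.

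Apply this to the point $(0,Y^dx)$. For every real $x$, there is then $c\in\mathbb Z^d$ with

$$\|c\|_\infty\le K_3Y^{1+\omega},\qquad\|c\cdot W-x\|\le K_3Y^{-d+\omega}.\tag{9}$$

Let $\zeta=A_\omega X^{-d-\omega}$. Since $d\ge2$ and $\omega<1$, we have $(1+2\omega)(d-\omega)>d+\omega$. The error in (9) is therefore less than $\zeta/2$ for large $X$.

Let $B_0$ be the midpoint of the given interval. Set

$$Z=\lceil K_3Y^{1+\omega}\rceil,\qquad p=\lceil(2dZ+5)/\min(a,1-a)\rceil.$$

Apply (9) with $x=pa-Z\sum_{j<M}W_j-B_0$, and let $n_j=Z+c_j\in[0,2Z]$. Then $pa-\sum_{j<M}n_jW_j$ is congruent to a number $B$ with $|B-B_0|<\zeta/2$. By Lemma 3, $B$ is the balance of a word of length $p$. Finally,

$$p=O\big(X^{(1+2\omega)(1+\omega)}\big)=O(X^{1+5\omega}).\qquad\square$$
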